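\documentclass[runningheads]{llncs}
\usepackage{amssymb,amsmath}
\usepackage[T1]{fontenc}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hk}{\mathcal{H}_k}
\newcommand{\Lap}{\mathcal{L}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\Capa}{\operatorname{Cap}}

\begin{document}
\title{Quantitative universality: sharp eigenvalue and approximation laws for kernels on Riemannian symmetric spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Quantitative universality on symmetric spaces}
\institute{}
\maketitle

\begin{abstract}
On a symmetric space of non-compact type, all the usual invariant kernels are universal. Their ability to learn is decided by two finer quantities: the Mercer eigenvalues $\mu_m$, and the norm needed to reach a given accuracy. We determine both. For the heat kernel on a compact region of a space of dimension $n$ and rank $r$, we prove that $\log(1/\mu_m)\asymp m^{1/n}(\log m)^{r/n}$, and that no non-zero kernel with a spectral density has a faster order of decay. For convex regions of real hyperbolic space we find the exact constant, which is given by a Monge--Amp\`ere capacity on the complexified boundary. We also prove that every such kernel approximates compactly supported $\mathcal C^s$ functions, uniformly on the whole space, with error $O((\log\log M)^{-s})$ at norm $M$. This bound cannot be improved.
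\end{abstract}

\section{Introduction}

A positive-definite kernel $k$ on a manifold $X$ is universal if its reproducing kernel Hilbert space (RKHS) $\Hk$ is dense in a suitable space of functions. Error bounds for kernel methods require two quantitative versions of this property. The estimation error on a compact region $Q\subset X$ depends on the eigenvalues $\mu_1\geq\mu_2\geq\cdots$ of the operator
\begin{equation}\label{mercer}
f\longmapsto\int_Qk(\cdot,y)f(y)\,\mathrm{vol}(dy)\qquad\text{on }L^2(Q).
\end{equation}
The approximation error on $Y\subset X$, for a class of targets $\mathcal F$, is
\begin{equation}\label{error}
E_Y(M)=\sup_{f\in\mathcal F}\ \inf_{\|g\|_k\leq M}\ \sup_Y|f-g|.
\end{equation}

For symmetric spaces of non-compact type, Steinert, Said and Mostajeran~\cite{SSM} gave spectral conditions for universality and verified them for the heat, Mat\'ern and Beta-prime kernels. Said, Da Costa, Steinert and Mostajeran~\cite{SDSM} then showed that every non-zero integrable invariant $\mathcal C_0$ kernel is $\mathcal C_0$-universal. Universality alone therefore cannot distinguish between these kernels, and neither paper provides a rate.

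In Euclidean space, the eigenvalues of smooth kernels were found by Widom~\cite{widom}. For the Gaussian kernel on $\R^n$, his results give $\log(1/\mu_m)\asymp m^{1/n}\log m$, with a leading constant independent of the region. Covering numbers were obtained by K\"uhn~\cite{kuhn}, and logarithmic approximation rates by Smale and Zhou~\cite{SZ}. Entropy bounds on compact Lie groups appear in~\cite{ARG}. In the non-compact type, polynomial approximation in charts gives only $\log(1/\mu_m)\gtrsim m^{1/n}$ for the heat kernel. We know of no earlier sharp result, even on the hyperbolic plane.

Here, we determine the order of both quantities on every symmetric space of non-compact type. Although $Q$ may be arbitrarily small, the eigenvalues of the heat kernel do not follow the Euclidean law: the exponent of $\log m$ is the rank divided by the dimension. The reason is that the plane waves of $X$ are entire in their $r$ frequency variables, but only real analytic in their $n-r$ boundary variables. This is related to the existence of a maximal domain of holomorphy for eigenfunctions, the complex crown~\cite{KOS}. The lower bound for the eigenvalues rests on the surjectivity of the Poisson transform~\cite{KKMOOT}.

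For convex regions of real hyperbolic space we obtain an asymptotic formula, whose constant depends on the region. The existence of such a constant on other symmetric spaces is left open. Finally, we find the exact rate of the automatic universality discovered in~\cite{SDSM}, without assuming integrability.

\section{Background and Notation}

The letters $c,C$ denote positive constants, independent of the large parameters $m$, $M$ and $L$. Asymptotic statements refer to large values of these parameters.

\subsection{Kernels and their spectral densities}

We follow~\cite{helgasonGGA,helgasonGASS}. Let $X=G/K$ be a symmetric space of non-compact type, of dimension $n$ and rank $r$, with origin $o$, and put $|x|=d(o,x)$. Let $\fa$ be a maximal flat subspace of $T_oX$, $\fa_+^*$ an open Weyl chamber, and $\rho$ the half-sum of the positive roots. The boundary $B=K/Z_K(\fa)$ has dimension $n-r$ and invariant probability measure $db$. The horospherical distance $A:X\times B\to\fa$ is real analytic. The plane waves and spherical functions are
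$$
e(x,\lambda,b)=e^{(i\lambda+\rho)(A(x,b))},\qquad\phi_\lambda(x)=\int_Be(x,\lambda,b)\,db.
$$
For real $\lambda$, one has $\|e(x,\lambda,\cdot)\|_{L^2(B)}=1$. By the Helgason--Johnson theorem, there is $a_0>0$ such that
\begin{equation}\label{HJ}
\|e(x,\lambda,\cdot)\|_{L^1(B)}\leq1\qquad(x\in X,\ |\mathrm{Im}\,\lambda|\leq a_0).
\end{equation}
Write $d\nu_0=|\mathbf c(\lambda)|^{-2}d\lambda$ on $\fa_+^*$, and $d\nu=d\nu_0\,db$. The Helgason--Fourier transform $\hat f=\int_Xf\,\bar e\,d\mathrm{vol}$ is unitary from $L^2(X)$ onto $L^2(\nu)$, with inverse $f=\int\hat f\,e\,d\nu$. The density $|\mathbf c|^{-2}$ is $O((1+|\lambda|)^{n-r})$. It is comparable to $t^{n-r}$ on $tE$, for $t\geq1$ and any fixed compact $E\subset\fa_+^*$.

\begin{definition}
A kernel will mean a function
\begin{equation*}
k(x,y)=\int\psi(\lambda)\,e(x,\lambda,b)\,\overline{e(y,\lambda,b)}\,d\nu(\lambda,b),
\end{equation*}
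where $\psi\geq0$ and $0<\int\psi\,d\nu_0<\infty$. It has order $p\in(0,\infty)$ if $ce^{-C|\lambda|^p}\leq\psi(\lambda)\leq Ce^{-c|\lambda|^p}$. It has order $p=\infty$ if $\psi(\lambda)\leq C\exp(-e^{c|\lambda|})$.
\end{definition}

These kernels include all non-zero continuous square-integrable invariant positive-definite kernels~\cite{SSM}. The RKHS is contained in $\mathcal C_0(X)$, since $|k(x,o)|\leq C\phi_0(x)$. It consists of the functions
\begin{equation}\label{features}
f(x)=\int\sqrt{\psi(\lambda)}\,F(\lambda,b)\,e(x,\lambda,b)\,d\nu,\qquad\|f\|_k=\min\|F\|_{L^2(\nu)}.
\end{equation}

\subsection{The Poisson transform}

The algebra of invariant differential operators on $X$ has generators $D_1,\dots,D_r$, of orders $d_1,\dots,d_r$, such that $D_ie(\cdot,\lambda,b)=\gamma_i(\lambda)e(\cdot,\lambda,b)$. Here the $\gamma_i$ are algebraically independent real polynomials. The operator $\Lap=-\Delta-|\rho|^2$ has eigenvalue $|\lambda|^2$, and in rank one we take $D_1=\Lap$. The Poisson transform
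$$
P_\lambda F(x)=\int_Be(x,\lambda,b)F(b)\,db
$$
takes its values in the joint eigenspace $\mathcal E_\lambda$, which is a closed subspace of $\mathcal C(X)$.

Let $\Delta_B\geq0$ be the Laplacian of a $K$-invariant metric on $B$, and let $V_\ell$ be the sum of its eigenspaces with eigenvalue at most $\ell^2$. Then $\dim V_\ell\asymp\ell^{\,n-r}$. A function holomorphic and bounded by $1$ in a fixed complex neighbourhood of $B$ differs from its projection on $V_\ell$ by at most $Ce^{-c\ell}$. The analytic functionals on $B$ form a Fr\'echet space $\mathcal A'(B)$, with norms $\|e^{-\epsilon\sqrt{\Delta_B}}F\|_{L^2(B)}$, $\epsilon>0$. The following case of Helgason's conjecture is proved in~\cite{KKMOOT}.

\begin{theorem}\label{helgason}
For every real $\lambda$, $P_\lambda:\mathcal A'(B)\to\mathcal E_\lambda$ is a continuous bijection.
\end{theorem}

\subsection{Capacity and convex duality}

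The next two results are needed only for the exact constant. Write $y\cdot\zeta=\sum y_j\zeta_j$. For a compact convex set $Z\subset\R^n$ containing $0$, put
$$
Z^*=\{\zeta\in\C^n:y\cdot\zeta\neq1\text{ for all }y\in Z\}.
$$
This domain is pseudoconvex and star-shaped about $0$. The first result is due to Martineau and Aizenberg; see~\cite[Chapter 3]{APS}.

\begin{theorem}\label{martineau}
Every holomorphic function on $Z^*$ has the form $\zeta\mapsto\langle\omega,(1-y\cdot\zeta)^{-1}\rangle$, where $\omega$ is a continuous functional on the germs of holomorphic functions of $y$ near $Z$.
\end{theorem}

Now let $B=S^{n-1}$, inside the Stein manifold $B_\C=\{\zeta\in\C^n:\zeta\cdot\zeta=1\}$. Call a connected open set $\DD$ \emph{admissible} if $B\subset\DD\Subset B_\C$ and its boundary is smooth and strictly pseudoconvex. With $dd^c=\frac i\pi\partial\bar\partial$, its Bedford--Taylor capacity is
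$$
\operatorname{cap}(B,\DD)=\sup\Big\{\int_B(dd^cu)^{n-1}:u\text{ plurisubharmonic in }\DD,\ -1\leq u\leq0\Big\}.
$$
The set $B$ is polynomially convex and pluriregular in $B_\C$. Zakharyuta's solution of Kolmogorov's problem on Stein manifolds~\cite{zakharyuta}, which uses work of Nivoche~\cite{nivoche} and Poletsky~\cite{poletsky}, therefore gives the second result.

\begin{theorem}\label{zakharyuta}
Let $\DD$ be admissible. The least dimension of a subspace of $\mathcal C(B)$ which approximates the unit ball of $H^\infty(\DD)$ to within $e^{-L}$ is asymptotic to $\operatorname{cap}(B,\DD)\,L^{n-1}/(n-1)!$.
\end{theorem}

The same holds in $L^2(B)$. Indeed, one may project on $V_{CL}$, where the two norms differ by at most a power of $L$.

\section{Main results}

\subsection{Eigenvalues}

Let $Q\subset X$ be compact with non-empty interior. The numbers $\sigma_m=\sqrt{\mu_m}$ from (\ref{mercer}) are the singular values of the restriction map $\Hk\to L^2(Q)$. Put
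$$
N(L)=\#\{m:\sigma_m>e^{-L}\}.
$$

\begin{theorem}\label{eigen}
Every kernel satisfies $N(L)\geq cL^n/(\log L)^r$. If $k$ has order $p$, then $N(L)\asymp L^{n/p}$ for $p\leq1$, and $N(L)\asymp L^n/(\log L)^r$ for $p>1$. Equivalently,
$$
\log\frac1{\mu_m}\asymp
\begin{cases}
m^{p/n},&0<p\leq1,\\
m^{1/n}(\log m)^{r/n},&1<p\leq\infty.
\end{cases}
$$
\end{theorem}

This determines the size of the RKHS and the cost of learning in it. In the white noise model, the $L^2(Q)$ coordinates of $f$ are observed with independent $\mathcal N(0,\delta^2)$ errors, and the loss is the squared $L^2(Q)$ distance.

\begin{corollary}\label{stats}
Let $k$ be real-valued and of order $p>1$, and let $L=\log(1/\delta)$. The $\delta$-entropy in $L^2(Q)$ of the unit ball of the real RKHS is of order $L^{n+1}/(\log L)^r$. The minimax risk over this ball is of order $\delta^2L^n/(\log L)^r$.
\end{corollary}

\subsection{The exact constant in hyperbolic space}

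Let $X=\mathbb H^n$, with curvature $-1$. Let $Q$ be compact and convex, with $o$ in its interior, and let $Z\subset\R^n$ be its image in the Klein model. Denote by $\DD_Q$ the component of $Z^*\cap B_\C$ which contains $B$, and define
$$
\Capa(Q)=\inf\{\operatorname{cap}(B,\DD):\DD\Subset\DD_Q\text{ admissible}\}.
$$

\begin{theorem}\label{weyl}
Let $k$ have order $p\in(1,\infty]$ on $\mathbb H^n$, and put $\theta=1-1/p$. Then
$$
N(L)\sim\frac{\Capa(Q)}{2\theta\,n!}\,\frac{L^n}{\log L},
\qquad
\log\frac1{\mu_m}\sim2\left(\frac{2\theta\,(n-1)!}{\Capa(Q)}\;m\log m\right)^{1/n}.
$$
The minimax risk in Corollary \ref{stats} is then asymptotic to $\delta^2N(\log(1/\delta))$.
\end{theorem}

The capacity enters through the following solution of Kolmogorov's problem for harmonic functions on such regions. View $Q$ in the Poincar\'e ball, and identify each $h\in L^2(B)$ with its Euclidean harmonic extension. For a compact subset $Y$ of the ball, let $N_0(L,Y)$ count the singular values greater than $e^{-L}$ of the resulting map $L^2(B)\to L^2(Y,dx)$.

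\begin{proposition}\label{harmonic}
One has $N_0(L,Q)\sim\Capa(Q)L^{n-1}/(n-1)!$. For each $\epsilon>0$, there is $t<1$ such that $N_0(L,tQ)\geq(1-\epsilon)N_0(L,Q)$ for large $L$.
\end{proposition}

For a ball of radius $R$, the spherical harmonics of degree $\ell$ have singular value $\tanh^\ell(R/2)$, up to a power of $\ell$. Hence
\begin{equation}\label{ballcap}
\Capa(Q)=2\,\big(\log\coth(R/2)\big)^{1-n}.
\end{equation}
By monotonicity, $0<\Capa(Q)<\infty$ for every convex region.

\subsection{Rates of universal approximation}

Return to a general $X$, and let $Q$ be the closed unit ball about $o$. Fix $s>0$. In (\ref{error}), let $\mathcal F$ be the set of real functions supported in $Q$ whose H\"older norm of order $s$, in normal coordinates, is at most $1$. Then $E_Q$ measures $\mathcal C_c$-universality and $E_X$ measures $\mathcal C_0$-universality, in the terminology of~\cite{SSM}.

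\begin{theorem}\label{approx}
Every kernel satisfies
\begin{equation}\label{universalrates}
E_Q(M)\leq C\Big(\frac{\log\log M}{\log M}\Big)^{s},\qquad E_X(M)\leq\frac{C}{(\log\log M)^{s}}.
\end{equation}
If $k$ has order $p$, then
\begin{align*}
E_Q(M)&\asymp\begin{cases}(\log M)^{-s/p},&p\leq1,\\(\log\log M/\log M)^{s},&p>1,\end{cases}\\
E_X(M)&\asymp\begin{cases}(\log M)^{-s/p},&p<\infty,\\(\log\log M)^{-s},&p=\infty.\end{cases}
\end{align*}
\end{theorem}

\section{Examples}

\subsection{Heat kernels}

The heat kernel has spectral density proportional to $e^{-\kappa^2|\lambda|^2/2}$~\cite{azangulov}, so its order is $2$. On a ball of radius $R$ in $\mathbb H^n$, Theorem \ref{weyl} and (\ref{ballcap}) give
$$
\log\frac1{\mu_m}\sim2\Big(\frac{(n-1)!}2\,\big(\log\coth(R/2)\big)^{n-1}\,m\log m\Big)^{1/n}.
$$
The constant depends on $R$, but not on the length-scale $\kappa$. By Theorem \ref{approx}, the local approximation error is almost the square of the global one.

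The cone of $q\times q$ real covariance matrices is the product of $\R$ and $SL(q,\R)/SO(q)$, and its heat kernel is a tensor product. On a product region, the counting functions satisfy
$$
N_1(L/2)N_2(L/2)\leq N(L)\leq N_1(L+C)N_2(L+C).
$$
Theorem \ref{eigen} and Widom's theorem thus give, on any compact region of the cone,
$$
\log(1/\mu_m)\asymp m^{1/n}(\log m)^{2/(q+1)},\qquad n=q(q+1)/2.
$$
For the log-Euclidean Gaussian kernel on the same region, the exponent of $\log m$ is $1$.

\subsection{Beta-prime kernels}

The spectral density of a Beta-prime kernel is a product of squared moduli of Gamma functions~\cite{SSM}. By Stirling's formula, it lies between two decaying exponentials. Restricting the kernel to matrices of determinant one integrates out one spectral variable, which preserves this property. The restricted kernel has order $1$. Thus $\log(1/\mu_m)\asymp m^{1/n}$, and both approximation errors are of order $(\log M)^{-s}$.

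\subsection{Kernels of infinite order}

A bounded density with bounded support has order $\infty$. On $\R^n$, the corresponding kernel is not $\mathcal C_0$-universal. On $X$ it is, and accuracy $\epsilon$ on $\mathcal F$ requires a norm $M$ with $\log\log M\asymp\epsilon^{-1/s}$.

The same rate holds for $\psi(\lambda)=\exp(-\cosh\eta|\lambda|)$. This density is strictly positive and, for small $\eta$, its kernel is integrable by Lemma \ref{multiplier} below. So (\ref{universalrates}) remains sharp under the hypotheses of both~\cite{SSM} and~\cite{SDSM}.

\section{Proofs}

We will use the two-constants theorem in the following form. Let $U\subset\C$ be a disc or a strip, with Green function $g$. Let $I\subset U\cap\R$ be compact and of positive length, and put $v(z)=\int_Ig(z,t)\,dt$. If $u\leq0$ is subharmonic in $U$, then the maximum principle on $U\setminus I$ gives
\begin{equation}\label{twoconstants}
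u(z)\leq\frac{v(z)}{\sup v}\,\max_Iu.
\end{equation}

For a kernel of order $p$, put $\Omega=L^{1/p}$ if $p<\infty$, and $\Omega=\log L$ if $p=\infty$. For a suitable $C_1$,
\begin{equation}\label{tail}
\int_{|\lambda|>C_1\Omega}\psi\,d\nu_0\leq e^{-6L}.
\end{equation}

\subsection{The order of the eigenvalues}

\begin{lemma}\label{rank}
Let $k$ have order $p$. There are $\ell\leq C(L+\Omega)$ and a space $U\subset L^2(\nu_0)$, of dimension at most $J^r$, such that $\sqrt\psi\,e(x,\cdot,\cdot)$ is within $e^{-2L}$ of $U\otimes V_\ell$ for all $x\in Q$. Here $J\asymp L/\log L$ if $p>1$, and $J\asymp\Omega$ if $p\leq1$.
\end{lemma}

\begin{proof}
By (\ref{tail}), we may restrict to $|\lambda|\leq C_1\Omega$. Replace $e^{i\lambda(A(x,b))}$ by its Taylor polynomial of degree less than $J$ in $\lambda$. The error is at most $(C\Omega/J)^J$. This is less than $e^{-3L}$ when the constant in the choice of $J$ is large.

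As a function of $b$, the approximation extends to a fixed complex neighbourhood of $B$, where it is bounded by $Ce^{C\Omega}$. Projecting it on $V_\ell$ causes an error $Ce^{C\Omega-c\ell}\leq e^{-3L}$. Take for $U$ the polynomials of degree less than $J$, multiplied by $\sqrt\psi\,\mathbf 1_{|\lambda|\leq C_1\Omega}$. \qed
\end{proof}

The next lemma shows that the boundary variables allow no further saving. Related quantitative forms of Helgason's conjecture are studied in~\cite{GKKS}.

\begin{lemma}\label{inverse}
Let $Q'\subset X$ be a closed ball. There is a non-empty bounded open set $\Theta\subset\fa^*$ such that
$$
\|F\|_{L^2(B)}\leq e^{C\ell}\sup_{Q'}|P_\lambda F|\qquad(\lambda\in\Theta,\ \ell\geq1,\ F\in V_\ell).
$$
\end{lemma}

\begin{proof}
For $R\in\mathbb N$, consider the closed set of those $\lambda\in\fa^*$ for which
$$
\|e^{-\sqrt{\Delta_B}}F\|\leq R\sup_{|x|\leq R}|P_\lambda F(x)|\qquad\text{for all }F\in L^2(B).
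$$
By Theorem \ref{helgason} and the open mapping theorem, these sets cover $\fa^*$. By Baire's theorem, one of them contains an open ball $\Theta$.

For $\lambda\in\Theta$, the function $P_\lambda F$ is holomorphic and bounded by $C\|F\|$ on a fixed connected complex neighbourhood of $Q'\cup\{|x|\leq R\}$. The real ball $Q'$ is not pluripolar. The two-constants theorem therefore gives $\vartheta\in(0,1)$ such that, for $F\in V_\ell$,
$$
e^{-\ell}\|F\|\leq R\sup_{|x|\leq R}|P_\lambda F(x)|\leq C\|F\|^{1-\vartheta}\sup_{Q'}|P_\lambda F|^\vartheta.
$$
Rearranging proves the lemma. \qed
\end{proof}

We now compare the RKHS with finite sums of eigenfunctions. Take $\Lambda=1$ for an arbitrary kernel. For a kernel of order $p\in(1,\infty)$, we also allow $\Lambda=L^{1/p}/\log L$. Fix $C_0$. Given at most $L^r$ nodes $\lambda_j\in\fa^*$ with $|\lambda_j|\leq C_0\Lambda$, define
$$
\PP:\bigoplus_jL^2(B)\to L^2(Q),\qquad\PP F=\sum_jP_{\lambda_j}F_j.
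$$

\begin{lemma}\label{model}
The following hold uniformly in the nodes.
\begin{enumerate}
\item[(i)] The singular values of $\PP$ satisfy $\sigma_m(\PP)\leq e^{o(L)}\sigma_m+e^{-2L}$, uniformly in $m$.
\item[(ii)] Fix a compact set $Q'$ in the interior of $Q$. Let $D$ be a product of factors $D_i-t$, with $|t|\leq L^{d_i}$, whose total order is $d\leq L$. Then
$$
\sup_{Q'}|D\PP F|\leq(CL)^{d+n}\big(\|\PP F\|_{L^2(Q)}+e^{-2L}\|F\|\big).
$$
\end{enumerate}
\end{lemma}

\begin{proof}
(i) There is a fixed compact set $E\subset\fa_+^*$ of positive measure such that $\psi|\mathbf c|^{-2}\geq e^{-o(L)}$ on $\Lambda E$. Put $J=\lceil C_2L/\log L\rceil$. The Remez inequality~\cite{BG}, together with Chebyshev's inequality, gives
$$
\sup_{|\lambda|\leq C_0}|q(\lambda)|\leq C^J\|q\|_{L^2(E)}
$$
for polynomials $q$ of degree less than $J$. Hence there are $w_j\in L^2(E)$, of norm at most $C^J=e^{o(L)}$, such that $\int_Eq\,w_j\,d\lambda=q(\lambda_j/\Lambda)$ for all these $q$. Set
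$$
f=\sum_j\int_Ew_j(\lambda)\,P_{\Lambda\lambda}F_j\,d\lambda.
$$
By (\ref{features}), $\|f\|_k\leq e^{o(L)}\|F\|$. Taylor expansion of $e^{i\Lambda\lambda(A(x,b))}$ in $\lambda$ gives
$$
\|f-\PP F\|_{L^2(Q)}\leq L^r(C\Lambda/J)^J\|F\|\leq e^{-2L}\|F\|
$$
when $C_2$ is large. Since $f$ depends linearly on $F$, this proves (i).

(ii) Cover $Q'$ by finitely many half-cubes $\frac12I$, where $I=[-a,a]^n\subset Q$ in an analytic chart. Choose $a$ so small that $A(\cdot,b)$ and the coefficients of the $D_i$ extend boundedly to the polydisc of radius $4a$. There, $|\PP F|\leq e^{CL}\|F\|$. A Taylor polynomial $q$ of degree $O(L)$ thus approximates $\PP F$ to within $e^{-2L}\|F\|$ on the polydisc of radius $2a$.

Nikolskii's inequality gives $\sup_I|q|\leq(CL)^n\|q\|_{L^2(I)}$. The Bernstein--Walsh inequality gives $|q|\leq e^{CL\eta}\sup_I|q|$ on the complex $\eta$-neighbourhood of $\frac12I$, for $\eta\leq a/4$. Take $\eta=ad/(4L)$, so that $e^{CL\eta}\leq C^d$. Now apply the factors of $D$ to $\PP F$ in turn. By Cauchy's estimates, a factor of order $d_i$ multiplies the bound by at most $(CL)^{d_i}$, if the neighbourhood is shrunk by $ad_i/(4L)$. \qed
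\end{proof}

\begin{proof}[of Theorem \ref{eigen}]
By Lemma \ref{rank} and (\ref{features}), the restriction map is within $Ce^{-2L}$ of an operator of rank at most $CJ^r(L+\Omega)^{n-r}$. This gives both upper bounds for $N(L)$.

Now let $k$ be arbitrary. Choose a ball $Q'$ in the interior of $Q$, and take $\Theta$ from Lemma \ref{inverse}. The Jacobian of $\gamma=(\gamma_1,\dots,\gamma_r)$ is a non-zero polynomial, so $\gamma(\Theta)$ contains a cube. Put $J=\lfloor\epsilon L/\log L\rfloor$, and place equally spaced points $t_{i,1},\dots,t_{i,J}$ along the $i$-th side of the cube. For $j\in\{1,\dots,J\}^r$, choose $\lambda_j\in\Theta$ with $\gamma_i(\lambda_j)=t_{i,j_i}$ for all $i$. Then
$$
\prod_{i=1}^r\ \prod_{a\neq j_i}\frac{D_i-t_{i,a}}{t_{i,j_i}-t_{i,a}}\;\PP F=P_{\lambda_j}F_j.
$$
This operator has order $O(J)$, and the product of its denominators has modulus at least $c^J$. If all $F_j\in V_{\epsilon L}$, Lemmas \ref{inverse} and \ref{model}(ii) give
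$$
\|F\|\leq e^{C\epsilon L}\big(\|\PP F\|+e^{-2L}\|F\|\big)
$$
for large $L$, with $C$ independent of $\epsilon$. Fix a small $\epsilon$. Then $\sigma_m(\PP)\geq e^{-L/2}$ for $m\leq J^r\dim V_{\epsilon L}$. By Lemma \ref{model}(i), $N(L)\geq cL^n/(\log L)^r$.

Finally, let $p\leq1$. The Dirichlet eigenfunctions of $Q'$ with eigenvalue at most $t^2$ span a space of dimension at least $ct^n$. For $f$ in this space, let $g$ be its spectral projection on $\{|\lambda|\leq2t\}$. Since $\|\nabla f\|\leq t\|f\|$, we have $\|f-g\|\leq\frac12\|f\|$. So $\|g\|_{L^2(Q)}\geq\frac12\|f\|$, while $\|g\|_k\leq Ce^{Ct^p}\|f\|$. Taking $t=cL^{1/p}$ gives $N(L)\geq cL^{n/p}$. \qed
\end{proof}

In the next proofs, we write
$$
S(L)=\sum_m\log^+(e^L\sigma_m)=\int_{-\infty}^LN(\tau)\,d\tau.
$$

\begin{proof}[of Corollary \ref{stats}]
The unit ball restricts to an ellipsoid with semi-axes $\sigma_m$. By comparison of volumes, its $e^{-L}$-entropy lies between $S(L)$ and $S(L+1)+CN(L+1)$.

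The estimator which keeps the first $N(L)$ coordinates has risk at most $\delta^2(N(L)+1)$. Conversely, fix $\epsilon\in(0,1)$ and put $d=N((1-\epsilon)L)$. The ellipsoid contains a $d$-dimensional cube of half-side $\delta^{1-\epsilon}/\sqrt d$, whose ratio to $\delta$ tends to infinity. The minimax risk on such a cube is $(1-o(1))\,d\,\delta^2$~\cite{DLM}. Theorem \ref{eigen} now gives the corollary. The same two bounds show that the last assertion of Theorem \ref{weyl} follows from its formula for $N(L)$. \qed
\end{proof}

\subsection{The exact constant}

In this subsection, $x$ is the Poincar\'e coordinate, $|x|$ is its Euclidean norm, and $y=2x/(1+|x|^2)$ is the Klein coordinate. The Lebesgue and Riemannian measures are comparable on the compact sets involved.

\begin{proof}[of Proposition \ref{harmonic}]
The Euclidean Poisson formula reads
\begin{equation}\label{poisson}
h(x)=\frac{1-|x|^2}{(1+|x|^2)^{n/2}}\int_B(1-y\cdot b)^{-n/2}h(b)\,db.
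\end{equation}
Let $\mathcal K_Y\subset L^2(B)$ be the image of the unit ball of $L^2(Y,dx)$ under the adjoint of $h\mapsto h|_Y$. Then $N_0(L,Y)$ is the least dimension of a subspace which approximates $\mathcal K_Y$ to within $e^{-L}$.

For $y\in Z$ and $\zeta\in Z^*$, the number $1-y\cdot\zeta$ avoids $(-\infty,0]$, because $Z$ is star-shaped. By (\ref{poisson}), $\mathcal K_Q$ is therefore bounded in $H^\infty(\DD)$ for every admissible $\DD\Subset\DD_Q$. Theorem \ref{zakharyuta} gives
\begin{equation}\label{Hupper}
\limsup N_0(L,Q)/L^{n-1}\leq\Capa(Q)/(n-1)!.
\end{equation}

For the converse, take $t<1$ close to $1$. Choose a compact convex region $Q_1$, with Klein image $Z_1$, such that $Q\subset\operatorname{int}Q_1$ and $Q_1\subset\operatorname{int}(t^{-1}Q)$.

We first check that $\DD_{Q_1}\Subset\DD_Q$. A point $\zeta=\xi+i\eta$ of $B_\C$ satisfies $\xi\perp\eta$ and $|\xi|^2=1+|\eta|^2$. If $\zeta\in Z_1^*$, then $\xi/|\xi|^2\notin Z_1$, so $\DD_{Q_1}$ is bounded. Next, suppose that $y\cdot\zeta=1$ for some $y\in Z$. Since $|y|<1$, the point $\zeta$ is not real, and $y\mapsto y\cdot\zeta$ maps $\R^n$ onto $\C$. Every $\zeta'$ near $\zeta$ then satisfies $y'\cdot\zeta'=1$ for some $y'\in Z_1$. So $\zeta\notin\overline{\DD_{Q_1}}$, which proves the inclusion. As $\DD_Q$ is Stein, there is an admissible $\DD$ with $\DD_{Q_1}\subset\DD\Subset\DD_Q$.

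Let $\Phi\in H^\infty(\DD)$. Restrict it to $\DD_{Q_1}$, and set it equal to zero on any other component of $Z_1^*\cap B_\C$. By Cartan's extension theorem, the result extends to a holomorphic function $\widetilde\Phi$ on $Z_1^*$. Apply Theorem \ref{martineau} to $\widetilde\Phi$ if $n=2$, and otherwise to
$$
\Big(\frac n2-1\Big)\int_0^1(1-\tau)^{n/2-2}\,\widetilde\Phi(\tau\zeta)\,d\tau.
$$
This average multiplies the homogeneous part of degree $j$ by $j!/(n/2)_j$. Comparing Taylor series at $0$, we obtain a functional $\omega$ such that $\widetilde\Phi(\zeta)=\langle\omega,(1-y\cdot\zeta)^{-n/2}\rangle$ on $Z_1^*$.

A harmonic function extends to a fixed complex neighbourhood of $Q_1$, where it is bounded by a constant times its $L^2(t^{-1}Q)$ norm. Hence (\ref{poisson}) gives
$$
\Big|\int_B\Phi\,h\,db\Big|\leq C_\Phi\,\|h\|_{L^2(t^{-1}Q)}\qquad(h\in L^2(B)).
$$
By the uniform boundedness principle, we may take $C_\Phi=C\|\Phi\|_{H^\infty(\DD)}$. Thus the unit ball of $H^\infty(\DD)$, restricted to $B$, lies in $C\mathcal K_{t^{-1}Q}$. By Theorem \ref{zakharyuta},
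\begin{equation}\label{Hlower}
\liminf N_0(L,t^{-1}Q)/L^{n-1}\geq\Capa(Q)/(n-1)!.
\end{equation}

Finally, truncating $h$ at degree $C_3L$ changes it by at most $e^{-2L}\|h\|$ in $L^2(t^{-1}Q)$, with $C_3$ independent of $t$ near $1$. If $h'$ is the truncation, then $h'(\cdot/t^2)$ has boundary norm at most $t^{-2C_3L}\|h\|$. Its $L^2(tQ)$ norm is $t^n\|h'\|_{L^2(t^{-1}Q)}$. Therefore, for large $L$,
$$
N_0(L,t^{-1}Q)\leq N_0\big((1+3C_3|\log t|)L,\;tQ\big).
$$
Since $tQ\subset Q$, both assertions follow from (\ref{Hupper}) and (\ref{Hlower}) on letting $t\to1$. \qed
\end{proof}

\begin{proof}[of Theorem \ref{weyl}]
\emph{Step 1: passing to harmonic functions.} We use a transmutation of the kind introduced by Vekua~\cite{vekua}. Write $h=\sum h_\ell$ for the expansion in homogeneous harmonic polynomials. Put $u=|x|^2/(1-|x|^2)$ and $w=(1-|x|^2)^{n/2-1}$. The classical formula for the Poisson transform of a spherical harmonic~\cite{minemura}, after Pfaff's transformation, states that $P_\lambda=wT_\lambda\Gamma_\lambda$, where
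\begin{align*}
\Gamma_\lambda h&=\sum_\ell\frac{(\frac{n-1}2+i\lambda)_\ell}{(\frac n2)_\ell}\,h_\ell,\\
T_\lambda h&=\sum_\ell{}_2F_1\big(\tfrac12+i\lambda,\tfrac12-i\lambda;\ell+\tfrac n2;-u\big)\,h_\ell.
\end{align*}
For real $\lambda$, the $\ell$-th multiplier of $\Gamma_\lambda$ and its reciprocal have modulus at most $(2+\ell)^{C(1+|\lambda|)}$. This is $e^{o(L)}$ when $\ell=O(L)$ and $|\lambda|=O(\Omega)$.

Let $\varphi_\lambda(u)={}_2F_1(\frac12+i\lambda,\frac12-i\lambda;1;-u)$. Comparing power series in $u$ gives
$$
T_\lambda h(x)=h(x)+\int_0^1h((1-\tau)x)\,(1-\tau)^{n/2-1}\,u\,\varphi_\lambda'(\tau u)\,d\tau.
$$
The function $\varphi_\lambda'$ is even and entire in $\lambda$. By Laplace's integral for the Legendre function and Cauchy's estimate, it is bounded by $Ce^{C|\lambda|}$ for bounded $u\geq0$.

Let $Y=tQ$, with $0<t\leq1$. For harmonic $h$, we have $\|h(\tau\,\cdot)\|_{L^2(Y)}\leq C\|h\|_{L^2(Y)}$ for $0\leq\tau\leq1$. For small $\tau$ this follows from the mean value property, and otherwise from a change of variables. Consequently,
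\begin{equation}\label{Tbound}
\|T_\lambda h\|_{L^2(Y)}\leq Ce^{C|\lambda|}\|h\|_{L^2(Y)}\quad(\lambda\in\C),\qquad T_{i/2}h=h.
\end{equation}
By Cauchy's estimates, $T_\lambda=\sum_j\lambda^{2j}T^{(j)}$, where
$$
\|T^{(j)}h\|_{L^2(Y)}\leq C\big(C/(j+1)\big)^{2j}\|h\|_{L^2(Y)}.
$$

\emph{Step 2: the upper bound.} Let $f$ be given by (\ref{features}), with $\|F\|\leq1$. Discard the frequencies $|\lambda|>C_1\Omega$, using (\ref{tail}). Discard also the spherical harmonics of degree greater than $CL$, as in Lemma \ref{rank}. Up to an error $O(e^{-2L})$ in $L^2(Q)$, we obtain
$$
f=w\sum_jT^{(j)}h^{(j)},\qquad\|h^{(j)}\|_{L^2(B)}\leq e^{o(L)}(C_1\Omega)^{2j},
$$
where each $h^{(j)}$ is harmonic and depends linearly on $F$. The terms with $j>J_1=CL/\log L$ contribute $O(e^{-2L})$, if $C$ is large. Uniformly for $j\leq J_1$,
$$
\big(C\Omega/(j+1)\big)^{2j}\leq\exp\big(-2\theta j\log L+o(L)\big).
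$$
Put $L_j=L-2\theta j\log L$. Project $h^{(j)}$ on the first $N_0(L_j+\epsilon L,Q)$ singular vectors of the harmonic restriction map. The resulting error in the $j$-th term is at most $e^{-(1+\epsilon)L+o(L)}$. For large $L$, it follows that
$$
N(L)\leq\sum_{j\leq J_1}N_0(L_j+\epsilon L,Q).
$$
Apply Proposition \ref{harmonic}, compare the sum with an integral, and let $\epsilon\to0$. This gives
\begin{equation}\label{Nupper}
N(L)\leq(1+o(1))\,\frac{\Capa(Q)}{2\theta\,n!}\,\frac{L^n}{\log L}.
\end{equation}

\emph{Step 3: choice of nodes.} Fix $\epsilon>0$, and let $Q'=tQ$ be given by Proposition \ref{harmonic}. Restrict the map $L^2(B)\to L^2(Q',dx)$ to harmonics of degree at most $CL$. For large $C$, this changes its singular values by at most $e^{-2L}$. Denote the new singular values by $\tau_m$. Choose singular vectors $v_m$ which are orthonormal in $L^2(Q',dx)$, so that $\|v_m\|_{L^2(B)}=1/\tau_m$.

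Put $J=\lfloor L/(2\theta\log L)\rfloor$. For $0\leq j<J$, let $m_j=\#\{m:\tau_m>e^{-L_j}\}$. Take $\Lambda=L^{1/p}/\log L$ if $p<\infty$, and $\Lambda=1$ if $p=\infty$. Consider the entire function
$$
\Xi_j(z)=\det\big(\langle T_{\Lambda\sqrt z}\,v_m,v_{m'}\rangle_{L^2(Q',dx)}\big)_{m,m'\leq m_j}.
$$
By (\ref{Tbound}), it equals $1$ at $z_*=-1/(4\Lambda^2)$, and it is bounded by $e^{C\Lambda m_j}$ on the disc $|z|<10$.

Apply (\ref{twoconstants}) to $\log|\Xi_j|-C\Lambda m_j$ on this disc, with the interval $I_j=[1+2j/J,\,1+(2j+1)/J]$. Here $v(z_*)/\sup v\geq c/\log J$. So there is $z_j\in I_j$ with
\begin{equation}\label{detlower}
|\Xi_j(z_j)|\geq e^{-C\Lambda m_j\log J}=e^{-o(L)m_j}.
\end{equation}
We use the nodes $\lambda_j=\Lambda\sqrt{z_j}$ to define $\PP$.

\emph{Step 4: the lower bound.} For $j<J$ and $m\leq m_j$, let $F^{j,m}$ have component $\Gamma_{\lambda_j}^{-1}v_m$ in position $j$, and zero elsewhere. Then $\|F^{j,m}\|\leq e^{o(L)}/\tau_m$. Define functionals
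$$
\omega_{j,m}(F)=\Big\langle w^{-1}\prod_{i<j}\frac{\Lap-\lambda_i^2}{\lambda_j^2-\lambda_i^2}\,\PP F,\ v_m\Big\rangle_{L^2(Q',dx)}.
$$
The product of the denominators is at least $\Lambda^{2j}j!/J^j\geq\Lambda^{2j}e^{-J}$. With $\widetilde\PP=(\PP^*\PP+e^{-4L})^{1/2}$, Lemma \ref{model}(ii) therefore gives
$$
|\omega_{j,m}(F)|\leq e^{2\theta j\log L+o(L)}\,\|\widetilde\PP F\|.
$$

The matrix $(\omega_{j',m'}(F^{j,m}))$ has size $d=\sum m_j=O(L^n/\log L)$. Its entries vanish when $j<j'$, so its determinant is $\prod_j\Xi_j(z_j)$. On the other hand, by taking exterior powers, the modulus of this determinant is at most
$$
\prod_{m\leq d}\big(\sigma_m(\PP)^2+e^{-4L}\big)^{1/2}\ \prod_{j<J}\ \prod_{m\leq m_j}\frac{e^{2\theta j\log L+o(L)}}{\tau_m}.
$$
Combine this with (\ref{detlower}) and Lemma \ref{model}(i), and take logarithms. We obtain
$$
S(L)\geq\sum_{j<J}\sum_m\log^+(e^{L_j}\tau_m)-o(L)\,d.
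$$
The inner sum is at least $\int_0^{L_j}N_0(\tau-1,Q')\,d\tau$. By Proposition \ref{harmonic}, this is at least $(1-\epsilon)\Capa(Q)L_j^n/n!-o(L^n)$, uniformly in $j$. Sum over $j$ and let $\epsilon\to0$. Together with (\ref{Nupper}), this yields
$$
S(L)\sim\frac{\Capa(Q)}{2\theta\,(n+1)!}\,\frac{L^{n+1}}{\log L}.
$$
Since $N$ is increasing, $\epsilon LN(L)\geq S(L)-S((1-\epsilon)L)$. Letting $L\to\infty$ and then $\epsilon\to0$ gives the reverse of (\ref{Nupper}). The formula for $\mu_m=\sigma_m^2$ follows by inversion. \qed
\end{proof}

\subsection{The approximation rates}

For an even Schwartz function $\beta$ on $\R$, the operator $\beta(\sqrt\Lap)$ is convolution with
$$
k_\beta(x)=\int\beta(|\lambda|)\,\phi_\lambda(x)\,d\nu_0(\lambda).
$$
The following estimate uses the finite propagation method of~\cite{CGT}.

\begin{lemma}\label{multiplier}
Let $t\geq1$ and $a\geq0$. Suppose that the Euclidean Fourier transform of $\beta$ satisfies $|\hat\beta^{(i)}(u)|\leq C_{ij}\,t^{1+i}(1+t|u|)^{-j}e^{-a|u|}$ for all $i,j\geq0$. Then
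$$
|k_\beta(x)|\leq Ct^n(1+t|x|)^{-n-1}e^{-a|x|},
$$
with $C$ independent of $t$.
\end{lemma}

\begin{proof}
If $|x|>2/t$, multiply $\hat\beta$ by an even cutoff, varying on the scale $1/t$, which is $0$ for $|u|\leq|x|-2/t$ and $1$ for $|u|\geq|x|-1/t$. This does not change $k_\beta(x)$, because $\cos(u\sqrt\Lap)$ propagates at unit speed. If $|x|\leq2/t$, leave $\beta$ unchanged. In both cases, integration by parts bounds the resulting multiplier by
$$
C(1+|\lambda|/t)^{-n-1}(1+t|x|)^{-n-1}e^{-a|x|}.
$$
Integrate against $\nu_0$, using $|\phi_\lambda|\leq1$. \qed
\end{proof}

\begin{proof}[of Theorem \ref{approx}]
Put $M=e^L$. For a finite measure $\omega$, write $\tilde\omega(\lambda,b)=\int e(x,\lambda,b)\,d\omega(x)$. By the Hahn--Banach theorem and (\ref{features}), for $Y=Q$ or $Y=X$,
\begin{equation}\label{duality}
E_Y(M)=\sup_{f\in\mathcal F}\ \sup_{\|\omega\|\leq1}\Big(\Big|\int f\,d\omega\Big|-M\|\sqrt\psi\,\tilde\omega\|_{L^2(\nu)}\Big),
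\end{equation}
where $\omega$ is supported in $Y$ and $\|\omega\|$ is its total variation.

\emph{Step 1: smoothing.} Let $\chi$ be smooth, even, non-increasing on $[0,\infty)$, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Put $\chi_1(\tau)=\chi(\tau/2)-\chi(\tau)$. For $f\in\mathcal F$ and $t\geq1$, let $f_t=\chi(\sqrt\Lap/t)f$.

Fix an integer $q>s/2$. Mollification gives $f=f'+f''$, with both terms supported in $\{|x|\leq2\}$, such that $\|f'\|_\infty\leq Ct^{-s}$ and $\|\Lap^qf''\|_\infty\leq Ct^{2q-s}$. Apply Lemma \ref{multiplier}, with $a=0$, to the dilates of $\chi_1$ and of $\tau^{-2q}\chi_1$. Their kernels have bounded integrals over balls of radius $2$. Hence $\|f_{2t}-f_t\|_\infty\leq Ct^{-s}$, and summation gives
\begin{equation}\label{jackson}
\sup_X|f-f_t|\leq Ct^{-s}.
\end{equation}
If $k$ has finite order $p$, then $\|f_t\|_k\leq Ce^{Ct^p}$. In this case, $E_Q(M)\leq E_X(M)\leq CL^{-s/p}$.

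\emph{Step 2: upper bounds for every kernel.} In (\ref{duality}), we may assume that $\|\sqrt\psi\,\tilde\omega\|\leq e^{-L}$. Put $u(\lambda)=\log\|\tilde\omega(\lambda,\cdot)\|_{L^1(B)}$. Since $|\hat f|\leq C$, Fourier inversion and (\ref{jackson}) give
\begin{equation}\label{pairing}
\Big|\int f\,d\omega\Big|\leq Ct^{-s}+Ct^n\sup_{\lambda\in\fa^*,\,|\lambda|\leq2t}e^{u(\lambda)}.
\end{equation}

Fix a compact set of positive measure on which $\psi|\mathbf c|^{-2}\geq c$. By Chebyshev's inequality, $u\leq-L/2$ on a closed subset $E$ of at least half its measure. Given a real $\lambda$, polar coordinates about $\lambda$ show that some line through $\lambda$ meets $E$ in a set $I$ of length at least $c$. The constant is uniform, since the solid angle $O((1+|\lambda|)^{1-r})$ offsets the Jacobian. Parametrise this line by arc length from a point of $I$, and complexify it. Then $I\subset[-C,C]$, and $\lambda$ corresponds to a real point $z$ with $|z|\leq|\lambda|+C$.

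By (\ref{HJ}), $u$ is subharmonic and non-positive on the strip $|\mathrm{Im}\,z|<a_0$. For this strip, $v(z)/\sup v\geq ce^{-\pi|z|/(2a_0)}$ in (\ref{twoconstants}). Take $t=c\log L$ with $c$ small. Then $u(\lambda)\leq-\sqrt L$ for $|\lambda|\leq2t$, and (\ref{pairing}) gives $E_X(M)\leq C(\log L)^{-s}$.

If $\omega$ is supported in $Q$, then $u$ is subharmonic in the whole plane, and $u\leq CT$ on the disc $|z|<T$ for large $T$. For this disc, $v(z)/\sup v\geq c/\log T$ when $|z|\leq T/2$. Hence $u(\lambda)\leq CT-cL/\log T$ for $|\lambda|\leq2T/5$. Take $T=\epsilon L/\log L$ with $\epsilon$ small, and $t=T/5$. Then $u(\lambda)\leq-cL/\log L$ for $|\lambda|\leq2t$, and (\ref{pairing}) gives $E_Q(M)\leq C(\log L/L)^s$.

\emph{Step 3: the local lower bound.} Let $k$ have order $p$. For a $K$-invariant target, the approximant may be replaced by its $K$-average. In (\ref{features}), this replaces $e(x,\lambda,b)$ by its average over $b$. By Lemma \ref{rank}, all such averaged approximants are within $e^{-L}$, uniformly on $Q$, of a fixed space of dimension at most $J^r$.

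A fixed cube in the open Weyl chamber carries $2J^r+1$ disjoint bumps of width $c/J$ and height $cJ^{-s}$. They define $K$-invariant functions on $X$, all of whose signed sums belong to $\mathcal F$. Choose a maximum point of each. There is a real measure of norm $1$ on these points which annihilates the fixed space. Matching the signs of the bumps with those of this measure gives $E_Q(M)\geq cJ^{-s}-e^{-L}$, as required.

\emph{Step 4: the global lower bound.} Let $G_\eta(\tau)=\exp(-\cosh\eta\tau)$. It is holomorphic and rapidly decreasing in every strip of half-width less than $\pi/(2\eta)$. For small $\eta$, the convolution $\beta=\chi_1(\cdot/t)*G_\eta$ therefore satisfies Lemma \ref{multiplier} with $a=2|\rho|+1$. It follows that $\omega=k_\beta\,\mathrm{vol}$ has $\|\omega\|\leq C$. Its transform is $\tilde\omega(\lambda,b)=\beta(|\lambda|)$.

We have $0\leq\beta\leq C$, and $\beta\leq C\exp(-\frac12\cosh(\eta t/2))$ on $[-t/2,t/2]$. Take $t=C\Omega$ with $C$ large. By (\ref{tail}), $\|\sqrt\psi\,\tilde\omega\|\leq e^{-2L}$.

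Let $\zeta\geq0$ be a smooth cutoff, supported in $Q$ and equal to $1$ near $o$. The derivatives of $k_\beta$ of order $i$ are $O(t^{n+i})$ on $Q$. Thus $f=ct^{-n-s}\zeta k_\beta$ belongs to $\mathcal F$. By Plancherel's theorem $\|k_\beta\|_{L^2(X)}^2\geq ct^n$, while Lemma \ref{multiplier} shows that the contribution of $\{\zeta\neq1\}$ is $O(1)$. Hence $\int f\,d\omega\geq ct^{-s}$. Now (\ref{duality}) gives $E_X(M)\geq c\,\Omega^{-s}$, which completes the proof. \qed
\end{proof}

\end{document}
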